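\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Counting log-concave clumps by minimization\\ of the Cauchy mixing entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the mixing entropy, that is, maximizing the classification likelihood, selects a number of clusters without any penalty. The population version of this number, the relative entropic order, is meant to count the clumps of a distribution. We prove that it does so when the reference family is the Cauchy family. On the real line, splitting a density $f$ never lowers the criterion if $f^{-1/2}$ is convex, and this condition is sharp. In particular every non-uniform log-concave density has order one. The same holds in every dimension for elliptical log-concave densities. A well separated mixture of $K$ such densities has order exactly $K$, also after a small nonparametric perturbation, and its empirical order is almost surely equal to $K$ for large samples. Neither the parameters nor the number of classes need to be bounded. It is enough to impose a minimal class size that grows faster than $\log n$.
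\end{abstract}

\noindent\textbf{Keywords:} Mixing entropy, Classification likelihood, Order selection, Cauchy distribution, Log-concavity.

\section{Introduction}

The classification likelihood is one of the standard criteria of model-based clustering (\citet{symons,bryant}). It is the objective of the Classification EM algorithm (\citet{celeux}) and the leading term of the Integrated Completed Likelihood (\citet{biernacki2000}). Its maximization tends to empty superfluous classes, so that it chooses a number of clusters by itself (\citet{biernacki1997,tabor}). \citet{dumont} rewrote the criterion as a \emph{mixing entropy} and explained this behavior for compact families of densities bounded away from zero and infinity. In that setting the minimizers use a bounded number of classes, the \emph{relative entropic order}, and under a uniqueness condition the empirical order converges to it. He proposed to read this order as the number of clumps of the distribution.

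To justify this reading one has to compute the order of distributions whose clumps are not in doubt. This is the delicate point for all consistency theorems whose target is defined by the criterion itself, such as those of \citet{gallegos} and \citet{baudry}. For Gaussian classes with a fixed covariance, the number of clusters depends on the chosen scale (\citet{rajkowski}). With a free variance, a single exponential distribution is already split (Remark \ref{rem:gauss}). \citet{coretto} prove that elliptical mixture models locate well separated nonparametric components, but their number has to be given. Bayesian estimates of that number diverge under arbitrarily small misspecification (\citet{cai}), and estimates based on density level sets require a smoothing parameter (\citet{cuevas}). To our knowledge, no location-scale family was known for which the unpenalized criterion returns one on a shape-constrained class of single clumps, and $K$ on their well separated mixtures.

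We show that the Cauchy family has this property. On the line we identify the single clumps exactly: a smooth positive density $f$ and all its restrictions to intervals resist splitting if and only if $f^{-1/2}$ is convex. This is the class studied by \citet{koenker} in density estimation, and it contains every log-concave density. In higher dimensions we prove that elliptical log-concave densities have order one. Both results compare the single class with \emph{all} decompositions, whatever the number and the shapes of their classes. We deduce that an affine equivariant criterion, with no penalty and no bandwidth, counts well separated log-concave components with strong consistency, although these components do not belong to the reference family.

The proof on the line uses the M\"obius invariance of the Cauchy family (\citet{mccullagh}) and the correspondence between densities with convex $f^{-1/2}$ and planar convex bodies, which comes from the ratio-of-uniforms method (\citet{leydold}). We look for the convex body that is most favorable to a given splitting and show that it is a triangle. One step of this reduction adapts the localization argument of \citet{fradelizi}. In higher dimensions we use a duality argument on level sets and the sign-change criterion of \citet{karlin}.

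Section \ref{sec:setting} sets the notation and rewrites the criterion in terms of upper envelopes. Section \ref{sec:single} deals with distributions made of one clump. Mixtures and the empirical order are treated in Section \ref{sec:order}. The two longer proofs on the line are given in Sections \ref{sec:proofline} and \ref{sec:proofstab}.

\section{Setting and Cauchy mixing entropy}
\label{sec:setting}

\subsection{Definitions and assumptions}

Let $d\ge1$, $\kappa=(d+1)/2$, $c_d=\Gamma(\kappa)\pi^{-\kappa}$ and
$$g_0(z)=c_d(1+|z|^2)^{-\kappa},\qquad z\in\R^d .$$
The Cauchy family $\mathcal G$ consists of the images of the density $g_0$ under invertible affine maps. A \emph{decomposition} of a probability $P$ is an identity $P=\sum_{x=1}^r\nu(x)G_x$, where $\nu$ is a probability vector and the $G_x$ are probabilities. Its mixing entropy is
$$\HH=-\sum_{x=1}^r\nu(x)\log\nu(x)+\sum_{x=1}^r\nu(x)\inf_{g\in\mathcal G}\Big(-\int\log g\rmd G_x\Big).$$
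Its \emph{classes} are the $x$ with $\nu(x)>0$, and it is \emph{trivial} if it has only one class. A finite partition of $\R^d$ defines a decomposition by conditioning. Following \citet{dumont}, we write $\mathcal D^\star_r$ for the set of minimizers of $\HH$ among the decompositions of $P^\star$ with at most $r$ classes. We say that $P^\star$ \emph{has order $K$} if, for every $r\ge K$, the set $\mathcal D_r^\star$ is not empty and all its elements have exactly $K$ classes.

We consider two assumptions on a density $f$.
\begin{itemize}
\item[\bf A1] $d=1$, $f$ is positive on an open interval $I$ and zero outside, and $y=f^{-1/2}$ is convex on $I$.
\item[\bf A2] $f$ is log-concave and not uniform. If $d\ge2$, it is moreover elliptical, that is, an affine image of a radial density.
\end{itemize}
Under A1, we call $f$ \emph{flat} if $y$ is affine on $I$. When $d=1$, A2 implies that A1 holds and that $f$ is not flat. Student densities with at least one degree of freedom also satisfy A1.

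\subsection{The criterion as an upper envelope}

A \emph{bell} is a positive multiple $u$ of an element of $\mathcal G$, and its \emph{mass} is $\|u\|=\int u$. Equivalently, $u(z)=Q(1,z)^{-\kappa}$ for a positive definite quadratic form $Q$ on $\R^{d+1}$, and then $\|u\|=c_d^{-1}(\det Q)^{-1/2}$. We say that $u_n\to u$ when the forms converge. In that case $u_n/u\to1$ uniformly.

Let $\mu$ be a finite measure with $\int\log(1+|z|)\rmd\mu<\infty$. We identify a density with the measure it defines. For a finite family $\bu=(u_j)$ of bells, with envelope $U=\max_ju_j$, set
$$L_\mu(\bu)=\int\log U\rmd\mu-\sum_j\|u_j\|,\qquad \Lambda(\mu)=\sup_{u\text{ bell}}L_\mu(u).$$
We use the following known facts on the Cauchy likelihood (\citet{kent}; \citet[Sections 4 to 7]{dumbgen}).

\begin{proposition}
\label{prop:fit}
Assume that every affine subspace of dimension $k<d$ carries less than a fraction $(k+1)/(d+1)$ of the mass of $\mu$. Then $\Lambda(\mu)$ is attained by a unique bell $u_\mu$, the \emph{fit} of $\mu$. It has the same mass as $\mu$ and is weakly continuous in $\mu$. It is the only bell $u=Q^{-\kappa}$ such that, for all quadratic forms $q$,
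\begin{equation}
\label{eq:score}
\int\frac qQ\rmd\mu=\int\frac qQ\,u\rmd z=\frac{\|u\|}{d+1}\operatorname{tr}(Q^{-1}q).
\end{equation}
\end{proposition}

For two densities $f,f'$ of arbitrary masses, the optimality of the fits gives
$0\le\Lambda(f')-L_{f'}(u_f)\le\int(f'-f)\log(u_{f'}/u_f)$. Hence, as $f'\to f$ in $L^1$,
\begin{equation}
\label{eq:envelope}
\Lambda(f')=\Lambda(f)+\int(f'-f)\log u_f+o(\|f'-f\|_1).
\end{equation}

Consider a decomposition of $P$ whose classes $\mu_x=\nu(x)G_x$ have fits. These fits have total mass one, and
\begin{equation}
\label{eq:HL}
-1-\HH=\sum_x\Lambda(\mu_x)\le L_P\big((u_{\mu_x})_x\big).
\end{equation}
Conversely, a family $\bu$ defines a partition into \emph{cells} $B_j$ on which $u_j=U$, and
\begin{equation}
\label{eq:LH}
L_P(\bu)\le\sum_j\Lambda(P|_{B_j}).
\end{equation}
These are the two steps of the Classification EM algorithm (see also \citet[Section 3.2]{tabor}). They show that minimizing $\HH$ over at most $r$ classes amounts to maximizing $L_P$ over at most $r$ bells.

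\begin{lemma}
\label{lem:compact}
A sequence of bells with bounded masses has a subsequence that converges to a bell or tends to $0$ almost everywhere. If $P^\star$ has a density bounded by a multiple of $g_0$, then $\mathcal D_r^\star$ is not empty.
\end{lemma}
\begin{proof}
The determinants of the forms $Q_n$ are bounded below. If the $Q_n$ are bounded, a subsequence has a definite limit. Otherwise, along a subsequence, their norms tend to infinity and the normalized forms tend to a nonzero semidefinite form, so that $u_n\to0$ almost everywhere. Since $(\log_+t)^2\le t$, the functions $\log_+(u_n/g_0)$ are bounded in $L^2(P^\star)$, hence uniformly integrable. By Fatou's lemma, the limit of a maximizing sequence of families of total mass one maximizes $L_{P^\star}$.
\end{proof}

By affine invariance, the ratio $\|u\|^{-1}\int\log_+u$ depends only on $\max u$. It is continuous, vanishes when $\max u\le1$ and tends to $0$ as $\max u\to\infty$. Let $\rho>0$ be its maximum ($\rho\approx0.23$ if $d=1$). Rescaling gives the next lemma.

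\begin{lemma}
\label{lem:flat}
For every $c>0$ and every bell $u$, we have $\int c\log_+(u/(\rho c))\rmd z\le\|u\|$. Every open ellipsoid $E$ is the set $\{u>\rho c\}$ for a bell achieving equality, and this bell is the fit of $c\one_E$.
\end{lemma}

\section{Distributions made of a single clump}
\label{sec:single}

\subsection{The real line}

\begin{theorem}
\label{th:line}
Let $d=1$.
\begin{enumerate}
\item If $f$ satisfies A1 and is not flat, then it has order one. If $f$ is flat, the trivial decomposition and all partitions into at most $r$ intervals belong to $\mathcal D_r^\star$.
\item Conversely, let $f$ be positive and twice continuously differentiable on an open interval. If $f^{-1/2}$ is not convex there, then for some compact subinterval $J$ the conditional law on $J$ has a partition into two intervals with smaller mixing entropy than its trivial decomposition.
\end{enumerate}
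\end{theorem}

The proof is given in Section \ref{sec:proofline}.

\begin{remark}
\label{rem:gauss}
\begin{enumerate}
\item The Gaussian family does not have this property. For the standard exponential law, the trivial decomposition has Gaussian mixing entropy $\frac12\log(2\pi e)\approx1.42$. Partitions into many short intervals and a remote tail approach $1+\frac12\log(\pi e/6)\approx1.18$.
\item The theorem also constrains the minimizers of an arbitrary density. If two or more classes of an optimal partition together form an interval, then $f^{-1/2}$ is either affine or not convex on that interval.
\end{enumerate}
\end{remark}

\subsection{Higher dimensions}

\begin{theorem}
\label{th:ell}
If $d\ge2$ and $f$ satisfies A2, then $f$ has order one.
\end{theorem}
\begin{proof}
By affine invariance we may assume that $f$ is radial and, after a dilation, that
\begin{equation}
\label{eq:moment}
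\int\frac{f(z)}{1+|z|^2}\rmd z=\frac1{d+1}=\int\frac{g_0(z)}{1+|z|^2}\rmd z .
\end{equation}
Define a nondecreasing function $\tau$ by $\tau(g_0(z))=f(z)$, and $\tau(t)=f(0)$ for $t\ge c_d$. Set
$$T(t)=\int_0^t\tau(s)\frac{\rmd s}s,\qquad S(z,t)=\int_{g_0(z)}^t\big(\tau(s)-f(z)\big)\frac{\rmd s}s\ge0 ,$$
so that $f\log(t/g_0)+T(g_0)=T(t)-S(\cdot,t)$.

Every bell can be written $u(m+Ax)=a^{-\kappa}g_0(x)$ with $a>0$, and then $\|u\|=a^{-\kappa}|\det A|$. The set $\{u>c_dw^{-\kappa}\}$ has volume $\omega_d\|u\|\sqrt a\,(w-a)_+^{d/2}$, where $\omega_d$ is the volume of the unit ball. Therefore
\begin{equation}
\label{eq:Psi}
\int T(u)=\|u\|\,\Psi(a),\qquad\Psi(a)=\kappa\omega_d\sqrt a\int_a^\infty\tau(c_dw^{-\kappa})(w-a)^{d/2}\frac{\rmd w}w .
\end{equation}
The function $\Psi$ is continuous. It tends to $0$ at $0$ and at infinity, because $f$ is bounded and decays exponentially. We need three lemmas.

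\begin{lemma}
\label{lem:expo}
Let $f_e(z)=\lambda^de^{-\lambda|z|}/(d!\,\omega_d)$, where $\lambda$ is chosen so that $f_e$ satisfies \eqref{eq:moment}. Then $f_e(0)<c_d$.
\end{lemma}
\begin{proof}
Define $\lambda_d$ by $\lambda_d^d=d!\,\omega_dc_d=2^d\Gamma(\kappa)^2/\pi$. We must show that $\lambda<\lambda_d$. By monotonicity, this means that $e_d=\E[(1+R^2/\lambda_d^2)^{-1}]>1/(d+1)$, where $R$ has the Gamma$(d,1)$ law. The values of $\lambda_d^d$ for $d=2,3,4,5$ are $1$, $8/\pi$, $9$, $128/\pi$, and $\lambda_{d+2}^{d+2}=(d+1)^2\lambda_d^d$.

For $d\ge4$ we have $(1+2/(d-1))^{d/2}\le e^{4/3}<d+1$, so $\lambda_d^2\ge d-1$ by induction. If $R'$ has the Gamma$(d-1,1)$ law, Jensen's inequality gives
$$e_d=\frac1{d-1}\,\E\Big[\frac1{1/R'+R'/\lambda_d^2}\Big]\ge\frac1{d-1}\cdot\frac1{1/(d-2)+1}=\frac{d-2}{(d-1)^2}>\frac1{d+1}.$$
For $d=2,3$, the Cauchy--Schwarz inequality gives
$$e_d\ge\frac{(\E e^{-2R/3})^2}{\E[e^{-4R/3}(1+R^2/\lambda_d^2)]}=\frac{(21/25)^d}{1+9d(d+1)/(49\lambda_d^2)} .$$
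Since $\lambda_2=1$ and $\lambda_3^2>9/5$, we get $e_2>0.335$ and $e_3>0.266$.
\end{proof}

\begin{lemma}
\label{lem:Psi}
$\Psi(1)=1$, and $\Psi(a)<1$ for $a\ne1$.
\end{lemma}
\begin{proof}
If $\tau(s)$ is replaced by $s$, then $T(t)=t$ and the expression of $\Psi$ in \eqref{eq:Psi} equals $1$. We subtract, and substitute $w=1+|z|^2$ for $w>1$. With $\phi_a(\xi)=(1+(1-a)\xi)_+^{d/2}$, this gives
\begin{equation}
\label{eq:gap}
\begin{split}
\frac{1-\Psi(a)}{\sqrt a}={}&\kappa\omega_d\int_{\min(a,1)}^1\big(c_dw^{-\kappa}-f(0)\big)(w-a)^{d/2}\frac{\rmd w}w\\
&+\frac{d+1}d\int(g_0-f)(z)\,\phi_a(|z|^{-2})\frac{|z|^2}{1+|z|^2}\rmd z .
\end{split}
\end{equation}
Both terms vanish for $a=1$, by \eqref{eq:moment}.

Write $g_0-f$ as the sum of $\sigma_1=g_0-f_e$ and $\sigma_2=f_e-f$. Each $\sigma_i$ is orthogonal to $1$ and to $(1+|z|^2)^{-1}$, and is negative exactly on an interval of values of $|z|$. For $\sigma_2$ the last point follows from the concavity of $\log(f/f_e)$ in $|z|$. For $\sigma_1$, the function $\log(f_e/g_0)$ is negative at $0$ by Lemma \ref{lem:expo}, and its radial derivative $-\lambda+2\kappa|z|/(1+|z|^2)$ can only have the successive signs $-,+,-$.

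The two orthogonality relations exclude a single change of sign. Hence, unless $\sigma_i=0$, this interval has its two ends in $(0,\infty)$. In particular $f(0)\le f_e(0)<c_d$, so the first term of \eqref{eq:gap} is positive for $a<1$.

The function $\phi_a$ is convex because $d\ge2$. In the contribution of $\sigma_i$ to the second term, orthogonality allows us to subtract any affine function from $\phi_a$. We subtract the one that agrees with $\phi_a$ at the values of $|z|^{-2}$ given by the two ends of the interval. The integrand is then nonnegative. For $a>1$ the contribution of $\sigma_1$ is positive, since $\phi_a$ is not affine and $\sigma_1\ne0$ almost everywhere.
\end{proof}

Define the deficit of a bell by
\begin{equation}
\label{eq:Delta}
\Delta(u)=\|u\|-\int\Big(f\log\frac u{g_0}+T(g_0)\Big)_+=\|u\|\big(1-\Psi(a)\big)+\int\min\big(T(u),S(\cdot,u)\big)\ge0 .
\end{equation}
We have $\int T(g_0)=1$, and a maximum is at most the sum of the positive parts. So every family satisfies
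\begin{equation}
\label{eq:dual}
L_f(\bu)\le L_f(g_0)-\sum_j\Delta(u_j).
\end{equation}
In particular $g_0$ is the fit of $f$. So far we have not used that $f$ is not uniform.

\begin{lemma}
\label{lem:rigid}
If $\Delta(u_n)/\|u_n\|\to0$, then $u_n\to g_0$.
\end{lemma}
\begin{proof}
Write $u_n(m_n+A_nx)=t_n(x)=a_n^{-\kappa}g_0(x)$. By \eqref{eq:Delta} and Lemma \ref{lem:Psi}, $a_n\to1$ and
$$\int\min\big(T(t_n(x)),\,S(m_n+A_nx,t_n(x))\big)\rmd x\to0 .$$
Any subsequence has a further subsequence along which the integrand tends to $0$ almost everywhere. Since $f$ is not uniform, it is positive and strictly decreasing in $|x|$ on some open annulus. For $x$ in this annulus, $T(g_0(x))>0$ and $\tau$ is strictly increasing near $g_0(x)$. Hence $g_0(m_n+A_nx)\to g_0(x)$, that is, $|m_n+A_nx|^2\to|x|^2$, for almost every such $x$. The coefficients of these polynomials therefore converge, so $m_n\to0$ and $A_n^\top A_n$ tends to the identity.
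\end{proof}

Applied to a constant sequence, Lemma \ref{lem:rigid} shows that $\Delta(u)>0$ for $u\neq g_0$. The fits of a nontrivial decomposition have masses less than one, so \eqref{eq:HL} and \eqref{eq:dual} prove the theorem.
\end{proof}

The ellipticity assumption cannot be dropped for the family $\mathcal G$. It can be dropped if the family is allowed to adapt to the shape of the level sets.

\begin{proposition}
\label{prop:shape}
Let $d\ge2$.
\begin{enumerate}
\item The uniform law on a cube has no finite order.
\item Replace $\mathcal G$ by the family of densities whose superlevel sets are convex and have the same volumes as those of some Cauchy density. Then, for every log-concave density and every $r$, the trivial decomposition minimizes $\HH$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $f$ be the indicator of the unit cube. By Lemma \ref{lem:flat}, $L_f(\bu)\le\log\rho$. Equality would require the ellipsoids $\{u_j>\rho\}$ to lie in the cube and to cover almost all of it, which is impossible near a vertex. On the other hand, by Vitali's covering theorem, finitely many disjoint balls fill the cube up to a set of arbitrarily small volume $s$. For a ball, $\Lambda$ is $\log\rho$ times its volume, and for the remainder it is at least $s\log s-Cs$. The minimum of $\HH$ thus tends to $-1-\log\rho$ as $r\to\infty$ without reaching it.

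2. The symmetric decreasing rearrangement of $f$ is log-concave by the Brunn--Minkowski inequality. Normalize it by \eqref{eq:moment}, and let $\tau$ be the associated function. The superlevel sets of $f$, completed if necessary by dilates of the top one and of the support, form a nested family of convex sets of all volumes. They define a density $g$ of the new family, equimeasurable with $g_0$, such that $f=\tau(g)$ almost everywhere. The proof of \eqref{eq:dual} used only this identity and the volumes of the superlevel sets of the bells, so it applies with $g$ in place of $g_0$.
\end{proof}

\subsection{Stability}

To treat mixtures we need to know that nearly optimal families are close to the fit, and that small bells cost a fixed proportion more than they bring.

\begin{proposition}
\label{prop:stab}
Let $d\ge1$, let $f$ satisfy A2 and let $g=u_f$.
\begin{enumerate}
\item If families $\bu^n$ of bounded total mass satisfy $L_f(\bu^n)\to\Lambda(f)$, then one can choose a bell in each $\bu^n$ so that the resulting sequence converges to $g$.
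\item There is $\beta>0$ such that $\int f\log_+(u/g)\le(1-\beta)\|u\|$ for all bells of sufficiently small mass.
\end{enumerate}
\end{proposition}
\begin{proof}
The case $d=1$ is treated in Section \ref{sec:proofstab}. Let $d\ge2$, with the normalization $g=g_0$. In the first statement, the total masses are bounded away from $0$, because $L_f(\bu)\le\int f\log f+\log\sum_j\|u_j\|$ by Jensen's inequality. By \eqref{eq:dual}, $\min_j\Delta(u^n_j)/\|u_j^n\|\to0$, and Lemma \ref{lem:rigid} applies. The same lemma shows that $\Delta(u)\ge\beta\|u\|$ for bells of small mass. Since $T\ge0$, the second statement follows from \eqref{eq:Delta}.
\end{proof}

\section{Relative entropic order of a mixture}
\label{sec:order}

Let $Z_1,Z_2,\ldots$ be independent with law $P^\star$, and let $P^n$ be the empirical distribution of the first $n$ of them. A class made of one point has mixing entropy $-\infty$, so some restriction is unavoidable. We fix a sequence $(m_n)$ such that
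$$m_n/\log n\to\infty,\qquad m_n/n\to0 .$$
A partition of the sample is \emph{admissible} if each of its classes has at least $m_n$ points. Let $\mathcal D^n$ be the set of admissible partitions that minimize $\HH$. The number of classes is otherwise free.

\begin{theorem}
\label{th:mix}
Let $f_1,\ldots,f_K$ satisfy A2, let $w_1,\ldots,w_K$ be positive weights with sum one, and let $\alpha>0$. There is $\varepsilon>0$ with the following property. Suppose that $a_1,\ldots,a_K\in\R^d$ are at mutual distances at least $1/\varepsilon$ and that $P^\star$ has a density $p^\star$ with
\begin{equation}
\label{eq:model}
p^\star(z)\le\sum_{k=1}^K\big(w_kf_k(z-a_k)+\varepsilon g_0(z-a_k)\big).
\end{equation}
Then:
\begin{enumerate}
\item $P^\star$ has order $K$.
\item Almost surely, for all large $n$, every element of $\mathcal D^n$ has exactly $K$ classes.
\item In both cases the classes can be labelled so that their fits satisfy $\sup|u_k/v_k-1|\le\alpha$, where $v_k$ is the fit of $w_kf_k(\cdot-a_k)$.
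\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Condition \eqref{eq:model} holds for the mixture itself, in particular for Gaussian mixtures with arbitrary weights and covariances. It still holds after a small contamination by any density bounded by a multiple of $\sum_kg_0(\cdot-a_k)$. The procedure uses neither the $f_k$, nor $\varepsilon$, nor an upper bound on $K$.
\item The constant $\varepsilon$ is obtained by compactness and is not explicit. The theorem concerns global minimizers and says nothing about the algorithms that search for them.
\end{enumerate}
\end{remark}

\begin{proof}
Write $F_k=w_kf_k(\cdot-a_k)$, $F=\sum_kF_k$ and $v=\max_kv_k$. Until the end of the next lemma, $o(1)$ denotes a quantity that tends to $0$ with $\varepsilon$, uniformly in the centers, in $p^\star$ and in the bells involved.

There is $\delta=o(1)$ such that $p^\star\le F+\delta v$ and such that every bell $u$ has an index $k(u)$ with
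\begin{equation}
\label{eq:index}
\int\frac{F_k}{v_k}\,u\le\delta\|u\|\qquad\text{for all }k\ne k(u).
\end{equation}
Indeed, $F_k/v_k$ is bounded, and it is $o(1)$ outside the ball of radius $\varepsilon^{-1/2}$ centered at $a_k$. Project $u/\|u\|$ on the line through two centers. We obtain a Cauchy density, which is at most $1/(2\pi t)$ at distance $t$ from its mode. So one of the two balls has probability $O(\sqrt\varepsilon)$, which proves \eqref{eq:index}.

Put $s=\sqrt\delta$. Let $\beta$ be a constant for which Proposition \ref{prop:stab} holds for all the $f_k$.

\begin{lemma}
\label{lem:key}
Let $\bu$ be a family of total mass one, and set $\widetilde U=\max(U,sv)$. Assume that $\int\log(\widetilde U/v)\rmd P^\star\ge-\delta$. If $\varepsilon$ is small enough, $\bu$ contains bells $u_1,\ldots,u_K$ with $\sup|u_k/v_k-1|=o(1)$, and each of its other bells $u$ satisfies
\begin{equation}
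\label{eq:small}
\int\log_+(u/\widehat v)\rmd P^\star\le(1-\beta/2)\|u\|,\qquad\text{where }\widehat v=\max_{k\le K}u_k .
\end{equation}
\end{lemma}
\begin{proof}
We have $\log(\widetilde U/v)=\log s+\log_+(U/(sv))$ and $\int\delta v\log_+(U/(sv))\le\delta/s=s$. As $p^\star\le F+\delta v$, the assumption gives $\int F\log(\widetilde U/v)\ge-\delta-s$. Since $v\ge v_k$,
\begin{equation}
\label{eq:lower}
\int F\log\widetilde U-1\ge\sum_k\Lambda(F_k)-o(1).
\end{equation}
Add the bells $sv_1,\ldots,sv_K$ to $\bu$. The enlarged family has envelope $\widetilde U$ and total mass $1+s$. Let $\bu^k$ consist of its members of index $k$, and let $U_k$ be their envelope. Note that $sv_k$ belongs to $\bu^k$, because it violates the inequality in \eqref{eq:index} for that $k$. Hence
$$\log\widetilde U\le\log U_k+\sum_{u\notin\bu^k}\frac u{sv_k}.$$
We integrate against $F_k$, use \eqref{eq:index} and sum over $k$ to get
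$$\int F\log\widetilde U-1\le\sum_kL_{F_k}(\bu^k)+s+2K\delta/s .$$
By Theorems \ref{th:line} and \ref{th:ell} and by \eqref{eq:LH}, $L_{F_k}(\bu^k)\le\Lambda(F_k)$. In view of \eqref{eq:lower}, each of these inequalities is an equality up to $o(1)$. By Proposition \ref{prop:stab}, $\bu^k$ contains a bell $u_k$ with $\sup|u_k/v_k-1|=o(1)$, and this bell is not $sv_k$.

The other bells of $\bu$ then have mass $o(1)$, and $\widehat v\ge(1-o(1))v$. For such a bell $u$, bound $p^\star$ by $F+\delta v$ in \eqref{eq:small}. The term $F_{k(u)}$ contributes at most $(1-\beta+o(1))\|u\|$, by the second part of Proposition \ref{prop:stab}. The other terms contribute $o(1)\|u\|$, by \eqref{eq:index} and the inequality $\log_+t\le t$.
\end{proof}

We now fix $\varepsilon$ small enough for the lemma to hold with $o(1)\le\min(\alpha,1/2)$, and we fix $P^\star$. Constants may depend on both.

\emph{Removal of classes.} Let $P$ be $P^\star$ or $P^n$, and consider a decomposition of $P$ with fits $u_1,\ldots,u_r$, where $r>K$. Move every point $z$ of the classes $j>K$ to a class $k\le K$ for which $u_k(z)=\widehat v(z)$. Evaluating the new classes at the old bells $u_1,\ldots,u_K$ shows that $\HH$ decreases by at least
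\begin{equation}
\label{eq:remove}
\sum_{j>K}\Big(\|u_j\|-\int\log_+(u_j/\widehat v)\rmd P\Big).
\end{equation}
This operation preserves admissibility.

\emph{Order of $P^\star$.} Let $r\ge K$. The set $\mathcal D_r^\star$ is not empty by Lemma \ref{lem:compact}. By \eqref{eq:HL} and \eqref{eq:LH}, the fits of any of its elements satisfy $\int\log U\rmd P^\star\ge\int\log v\rmd P^\star$, so Lemma \ref{lem:key} applies. If there were more than $K$ classes, \eqref{eq:remove} would be positive, contradicting minimality.

\emph{Deviation bounds.} We use the Vapnik--Chervonenkis inequalities (\citet[Sections 3 and 5.1]{boucheron}). For a class of sets with shatter coefficient $\mathbb S$, let $e_n=\log(n\,\mathbb S(2n))/n$. With probability at least $1-Cn^{-2}$, all sets $B$ of the class satisfy
$$|P^n(B)-P^\star(B)|\le C\sqrt{e_n},\qquad P^n(B)-P^\star(B)\le C\sqrt{P^n(B)\,e_n}.$$
Let $\mathcal B$ be the class of intersections of $K$ sets of the form $\{q>0\}$, where $q$ is a polynomial of degree at most two. It has $e_n=O(\log n/n)$, and it contains the sets $\{u>tv\}$ and $\{u>t\widehat v\}$. The class $\mathcal B_n$ of unions of at most $n/m_n$ members of $\mathcal B$ has $e_n=O(\log n/m_n)$. By the Borel--Cantelli lemma, almost surely,
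\begin{equation}
\label{eq:vc1}
\sup_{B\in\mathcal B_n}|P^n(B)-P^\star(B)|\to0,
\end{equation}
and, for all large $n$ and all $B\in\mathcal B$,
\begin{equation}
\label{eq:vc2}
P^n(B)\le(1+\beta/2)P^\star(B)+C\log n/n .
\end{equation}

\emph{The fits are uniformly bounded.} The sample is almost surely in general position, so for large $n$ Proposition \ref{prop:fit} applies to every class of an admissible partition. Let $u=Q^{-\kappa}$ be the fit of such a class, so that $\|u\|\ge m_n/n$. Write $g_0=Q_0^{-\kappa}$, and let $\theta=\sup Q_0/Q$ be the largest eigenvalue of $Q^{-1}Q_0$. By \eqref{eq:score}, the average of $Q_0/Q$ over the class is at least $\theta/(d+1)$. Hence the set $B=\{Q_0/Q>\theta/(2d+2)\}$ satisfies $P^n(B)\ge\|u\|/(2d+2)$. On $B$ we have $p^\star\le Cg_0\le C'\theta^{-\kappa}u$, so $P^\star(B)\le C'\theta^{-\kappa}\|u\|$. Since $\log n/n=o(\|u\|)$, inequality \eqref{eq:vc2} shows that $\theta$ is bounded. There is thus a constant $M>1$ such that, for large $n$, all these fits satisfy $u\le Mv$.

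\emph{Empirical order.} Each cell of $(v_1,\ldots,v_K)$ either is almost surely empty of observations or eventually contains at least $m_n$ of them. These cells thus define an admissible partition for large $n$. By \eqref{eq:HL} and \eqref{eq:LH}, the fits of any element of $\mathcal D^n$ then satisfy
$$0\le\int\log(\widetilde U/v)\rmd P^n=\log s+\int_s^MP^n(U>tv)\frac{\rmd t}t .$$
By \eqref{eq:vc1}, the assumption of Lemma \ref{lem:key} holds for large $n$. Let $u$ be one of the fits other than $u_1,\ldots,u_K$. Since $u\le2M\widehat v$, inequalities \eqref{eq:vc2} and \eqref{eq:small} give
$$\int\log_+(u/\widehat v)\rmd P^n=\int_1^{2M}P^n(u>t\widehat v)\frac{\rmd t}t\le\Big(1-\frac{\beta^2}4\Big)\|u\|+C\frac{\log n}n<\|u\|$$
for large $n$. So \eqref{eq:remove} would be positive if there were more than $K$ classes. The third statement is part of Lemma \ref{lem:key}.
\end{proof}

\section{Proof of Theorem \ref{th:line}}
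\label{sec:proofline}

Here $d=1$, so bells are the reciprocals of positive quadratic polynomials. We regard $z$ as a point of the projective line $\R\cup\{\infty\}$, which is a circle. For two bells $u,u'$, the set $\{u>u'\}$ is an arc of this circle, and it is empty or the whole circle in degenerate cases.

\paragraph{Convex bodies.}
Let $\Omega\subset\R^2$ be a convex body with $0$ on its boundary. Let $f_\Omega$ be the density of the image of twice the Lebesgue measure on $\Omega$ under $x\mapsto x_2/x_1$. The densities satisfying A1 are exactly the $f_\Omega$ with $\Omega\subset\{x_1\ge0\}$. Indeed, $\Omega$ is then the closure of $\{x:x_1>0,\ x_1y(x_2/x_1)\le1\}$, which is convex if and only if $y$ is. A convex set of finite positive area is bounded, so $y(z)\ge c(1+|z|)$ for some $c>0$. The affine pieces of $y$ correspond to sides of $\Omega$.

A linear map of determinant one acts on $z$ as a M\"obius change of variable. It permutes the bells, and preserves masses and ratios of densities. Every $f_\Omega$ satisfies A1 after a rotation, and every flat density becomes uniform after a suitable linear map.

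Define the \emph{gain} of a set $B\subset I$ by
$$\gamma(B)=\Lambda(f\one_B)-\int_Bf\log(\rho f)=\sup_u\Big(\int_Bf\log\frac u{\rho f}-\|u\|\Big).$$
It is invariant under these changes of variable. The mixing entropy of a partition $(B_x)$ is a constant minus $\sum_x\gamma(B_x)$. By Lemma \ref{lem:flat},
\begin{equation}
\label{eq:flatgain}
\text{if $y$ is affine on an interval $J$, then }\gamma(B)\le0=\gamma(J)\text{ for all }B\subset J .
\end{equation}
This proves the statement on flat densities.

\begin{lemma}
\label{lem:perturb}
Let $f$ satisfy A1. Let $h$ be a function on $I$ such that $h/y$ is bounded and $y+\eta h$ is convex for some $\eta>0$. Then $f_t=f-th/y^3$ satisfies A1, up to normalization, for small $t>0$.
\end{lemma}
\begin{proof}
We have $f_t^{-1/2}=\Phi(y,th)$ with $\Phi(a,b)=a(1-b/a)^{-1/2}$. On the cone $|b|\le a/2$, the function $\Phi$ is convex and homogeneous. It is therefore the supremum of its tangent linear forms, which are positive multiples of $a+b/(2-3\xi)$ with $|\xi|\le1/2$. Each function $y+th/(2-3\xi)$ is convex when $2t\le\eta$.
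\end{proof}

Fix $r\ge2$ bells of total mass one, with envelope $U$. For a probability density $f$, set
$$V(f)=L_f(\bu)-\Lambda(f)=\int f\log(U/u_f)=\inf_{g\in\mathcal G}\int f\log(U/g).$$
By \eqref{eq:HL}, we must prove that $V(f)<0$ when $f$ satisfies A1 and is not flat. We know that $V\le0$ on flat densities. Let $V^*$ be the supremum of $V(f_\Omega)$ over all bodies $\Omega$ of area $1/2$ with $0$ on their boundary.

\begin{lemma}
\label{lem:worst}
Assume that $V^*\ge0$. Then $V^*$ is attained, and for every maximizer $y$ is piecewise affine with at most two pieces. If $r=2$, every maximizer is flat.
\end{lemma}
\begin{proof}
\emph{Existence.} Let $R=\max_\Omega|x|$. After a rotation, $\Omega\subset[-R,R]\times[-1/R,1/R]$, by convexity and the value of the area. The Cauchy density $g$ associated with the form $x_1^2/R^2+R^2x_2^2$ then satisfies $(g/g_0)(x_2/x_1)\ge|x|^2/2$ on $\Omega$. Rotations preserve $g_0$, so
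$$V(f_\Omega)\le\log\sup(U/g_0)-2\int_\Omega\log(|x|^2/2)\rmd x .$$
The part of $\Omega$ where $|x|\le t$ has area at most $4t/R$, so this bound tends to $-\infty$ as $R\to\infty$. Moreover $V(f_\Omega)$ is an infimum of functions of $\Omega$ that are continuous for the Hausdorff distance. Blaschke's selection theorem gives a maximizer.

\emph{First variation.} Let $f$ be a maximizer, rotated so that A1 holds. Put $g=u_f$ and $\chi=\log(U/g)-V^*$, so that $\int\chi f=0$. The function $\chi$ is continuous on the circle. It has finitely many zeros, because $\|u_j\|<1\le e^{V^*}$, and $\{\chi>0\}$ is a union of at most $r$ open arcs. Let $f_t$ be densities of convex bodies of any area, with $\|f_t-f\|_1=O(t)$. Maximality and \eqref{eq:envelope} give
\begin{equation}
\label{eq:first}
\int\chi\,(f_t-f)\le o(t)\qquad\text{as }t\downarrow0 .
\end{equation}
In particular $\int_I\chi h/y^3\ge0$ for every $h$ as in Lemma \ref{lem:perturb}.

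\emph{The body is a polygon.} Define
$$\Xi(\xi)=\int_I(z-\xi)_+\frac{\chi(z)}{y(z)^3}\rmd z,\qquad\text{so that}\quad\Xi''=\chi/y^3\text{ on }I .$$
Taking $h$ affine shows that $\chi/y^3$ is orthogonal to affine functions. Hence $\Xi$ and $\Xi'$ tend to $0$ at both ends of $I$. Taking $h(z)=(z-\xi)_+$ shows that $\Xi\ge0$. Taking $h(z)=-\int_J(z-\xi)_+\,y''(\mathrm d\xi)$, for a compact interval $J\subset I$, shows that $\Xi$ vanishes on the support of the measure $y''$. So does $\Xi'$, since $\Xi\ge0$.

Consider two points among this support and the ends of $I$. Between them $\Xi$ is nonnegative and not identically zero. So $\Xi'$ starts from $0$, takes a positive value, later a negative one, and returns to $0$. Therefore
\begin{equation}
\label{eq:signs}
\text{$\chi$ takes the successive signs $+,-,+$ between any two such points.}
\end{equation}
As $\chi$ has finitely many zeros, $y$ is piecewise affine with finitely many pieces.

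\emph{There are at most two pieces.} Otherwise, the continuous piecewise affine functions with the same break points as $y$ form a space of dimension at least four. It contains some $h\ne0$ such that $\int_Iqgh/y^3=0$ for all polynomials $q$ of degree at most two. Lemma \ref{lem:perturb} applies to $h$ and to $-h$. The densities $f_{\pm t}$ have mass one (take $q=1/g$), and their fit is $g$ by \eqref{eq:score}. Thus $V(f_t)+V(f_{-t})=2V^*$, and $f_t$ is also a maximizer. By the previous step, $\Phi(y,th)$ is piecewise affine. But this function is strictly convex on any piece where $h/y$ is not constant. So $h/y$ is constant on $I$, and it is zero because the mass is preserved. This is a contradiction.

\emph{The case $r=2$.} Suppose that there are two pieces. By \eqref{eq:signs}, $\chi$ takes the successive signs $+,-,+,-,+$ on $I$. Since $\{\chi>0\}$ is a union of two arcs, the first and the last of these five points lie in the same arc, which contains the complement of $I$. So $\chi>0$ at both ends of $I$. Let $0,X_0,X_1,X_2$ be the successive vertices of $\Omega$. Each of the following cases contradicts \eqref{eq:first}.
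\begin{itemize}
\item The angle at $0$ is less than $\pi$. Extend the side $X_1X_2$ by a length $t$ beyond $X_2$. This adds a mass of order $t$ where $\chi>0$.
\item The angle is $\pi$ and, say, $|X_2|>|X_0|$. Turn the line $X_0X_2$ about $0$ by an angle $t$, extending $X_1X_2$ and shortening $X_1X_0$. The left-hand side of \eqref{eq:first} is $t(|X_2|^2-|X_0|^2)\chi_0+o(t)$, where $\chi_0>0$ is the value of $\chi$ in the direction of this line.
\item $X_2=-X_0$. Then $\Omega\cup(-\Omega)$ is a parallelogram, and every half of it cut by a line through $0$ has density $f$. Cut it in a direction where $\chi<0$, and remove from one half a sector of angle $t$ along the cut. The result is convex, and a mass of order $t$ has been removed where $\chi<0$.\qedhere
\end{itemize}
\end{proof}

Let $r=2$, and suppose that $V(f)\ge0$ for some $f$ satisfying A1. By Lemma \ref{lem:worst}, the maximizers are flat, so $V^*=0$. Then $f$ is itself a maximizer and is flat. This proves the theorem for two classes. Applied to restrictions of $f$, it gives the following. If an interval $J\subset I$ is partitioned into two sets $B,B'$ of positive mass, then
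\begin{equation}
\label{eq:two}
\gamma(B)+\gamma(B')\le\gamma(J),\quad\text{with strict inequality unless $y$ is affine on $J$.}
\end{equation}

\begin{lemma}
\label{lem:chain}
If $y$ has exactly two affine pieces, then $V(f)<0$, for any $r\ge2$.
\end{lemma}
\begin{proof}
For $\mathcal J\subset\{1,\ldots,r\}$, put
$$M(\mathcal J)=\int f\log_+\Big(\max_{j\in\mathcal J}\frac{u_j}{\rho f}\Big)-\sum_{j\in\mathcal J}\|u_j\|,\qquad M(\emptyset)=0 .$$
Choose a maximizer $\mathcal J$ of smallest cardinality. Its bells are distinct, and $V(f)\le M(\mathcal J)-\gamma(I)$. For $j\in\mathcal J$, let $B_j$ be the open subset of $I$ where $u_j$ exceeds $\rho f$ and the other bells of $\mathcal J$. Then $M(\mathcal J)\le\sum_j\gamma(B_j)$, and $M(\mathcal J)-M(\mathcal J\setminus\{j\})\le\gamma(B_j)$. By minimality and \eqref{eq:flatgain}, every $B_j$ meets both pieces.

The difference of two distinct bells changes sign at most twice. So there are no four increasing points that belong alternately to $B_j$ and $B_i$. On each piece, $\{u_j>\rho f\}$ is an interval, as one sees by making $f$ constant. A set $B_i$ cannot enter between two points of $B_j$ on one piece, because it also meets the other piece. Hence, up to finitely many points, each $B_j$ consists of one interval on each piece, and the sets $B_j$ are nested around the break point.

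Number them $1,\ldots,m$ from the inside out. Let $H_j$ be the convex hull of $B_j$, and let $H_0$ be the break point. Up to null sets, $H_j\setminus B_j$ is an interval obtained from $H_{j-1}$ by attaching at most two intervals, each contained in one piece. The interval $I$ is obtained from $H_m$ in the same way. The attached intervals have gain zero. Repeated use of \eqref{eq:two} gives $\gamma(H_{j-1})+\gamma(B_j)\le\gamma(H_j)$ and $\gamma(H_m)\le\gamma(I)$, whence $M(\mathcal J)\le\gamma(I)$.

The last use of \eqref{eq:two} concerns $J=I$, where it is strict. The only case in which \eqref{eq:two} is not used at all is $m=1$ with $B_1=I$ up to a null set. Then $M(\mathcal J)<\gamma(I)$ as well, because a bell of mass less than one is not the fit of $f$.
\end{proof}

Now let $r\ge2$ be arbitrary, and suppose that $V(f)\ge0$. By Lemmas \ref{lem:worst} and \ref{lem:chain}, every maximizer is flat. As before, $V^*=0$ and $f$ is flat. This proves the first part of the theorem.

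\paragraph{The converse.}
Suppose that $y''<0$ at some point. The sign of $y''$ is that of the nonzero eigenvalue of the Hessian of $x_1y(x_2/x_1)$, so it is preserved by our changes of variable. We may therefore assume that the point is $0$, with $y(0)=1$ and $y'(0)=0$. Then $f(z)=1+bz^2+o(z^2)$ with $b>0$. Let $J$ be one of the intervals $[-w,w]$, $[-w,0]$, $[0,w]$, and let $u_J$ be the fit of $\one_J$. Rescaling by $w$ and using \eqref{eq:envelope}, we obtain
$$\gamma(J)=b\int_Jz^2\Big(\log\frac{u_J}\rho-1\Big)\rmd z+o(w^3).$$
The function in parentheses has integral zero on $J$. It is symmetric about the midpoint of $J$ and decreases with the distance to it. Hence $\gamma(J)=-cb|J|^3+o(w^3)$, where $c>0$ is a universal constant and $|J|$ is the length of $J$. For small $w$, it follows that $\gamma([-w,0])+\gamma([0,w])>\gamma([-w,w])$. \qed

\section{Proof of Proposition \ref{prop:stab} on the line}
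\label{sec:proofstab}

We keep the notation of Section \ref{sec:proofline}.

\paragraph{A relaxed inequality.}
Let $f$ satisfy A1, with any mass. Every finite or countable family of bells of finite total mass, possibly empty, satisfies
\begin{equation}
\label{eq:relax}
\overline L_f(\bu):=\int f\log\max\Big(\rho f,\sup_ju_j\Big)-\sum_j\|u_j\|\le\Lambda(f).
\end{equation}
By monotone convergence, it is enough to treat finite families. By Theorem \ref{th:line}, the gains of a finite partition of $I$ add up to at most $\gamma(I)$. We partition the set $\{U\ge\rho f\}$ into cells. It remains to check that the open set $D=\{U<\rho f\}$ has finite partitions whose total gain is at least $-\eta$, for any $\eta>0$.

Take a finite union of compact intervals that fills $D$ up to a set of small mass $s$. This set has gain at least $s\log s-Cs$, as one sees with the bell $sg_0$. Cut the compact intervals into intervals $J$ on which $f$ varies by a factor at most $1+\eta'$. The bell given by Lemma \ref{lem:flat} for $c=\max_Jf$ shows that $\gamma(J)\ge-\eta'c|J|$. Taking $s$ and $\eta'$ small proves \eqref{eq:relax}.

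The empty family gives $\gamma(J)\ge0$ for all intervals $J$. With \eqref{eq:two}, this shows that $\gamma(J)>0$ if $y$ is not affine on $J$. The family reduced to $u_f$ gives
\begin{equation}
\label{eq:dom}
\rho f\le u_f\quad\text{on }I.
\end{equation}

From now on $f$ satisfies A2, and $g=u_f$. By log-concavity, $y''\ge y\,((\log f)')^2/4$ in the sense of measures. Since $f$ is not uniform, $y''$ is bounded below by a positive constant on some open interval $N$ with compact closure in $I$. Lemma \ref{lem:perturb} thus applies to every smooth $h$ with compact support in $N$.

\paragraph{Small bells.}
For every $\eta>0$, all bells of sufficiently small mass satisfy
\begin{equation}
\label{eq:smallline}
\int f\log_+\frac u{\rho f+\eta g}\le\|u\| .
\end{equation}
Indeed, the integrand vanishes outside the arc $B=\{u>\eta g\}$, and $\int_Bg\le\|u\|/\eta$. Choose $R$ such that $f\le\eta g$ outside $[-R,R]$. If $B$ does not meet $[-R,R]$, the integrand is at most $u$. Otherwise $B$ is a short interval in $[-R-1,R+1]$. As $f$ is uniformly continuous on $I$, we then have $\rho f+\eta g\ge\rho c$ on $B\cap I$, where $c=\sup_Bf$. Lemma \ref{lem:flat} concludes.

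\paragraph{Second statement.}
Choose a smooth $h$ with compact support in $N$ such that $\int qgh/y^3=\int qg^2$ for all polynomials $q$ of degree at most two. This is possible because the three linear forms in $h$ are independent. By \eqref{eq:score}, the fit of $f_t=f-th/y^3$ is $(1-t)g$. Applying \eqref{eq:dom} to $f_t$, for some small $t>0$, gives $\rho f\le(1-t)g$ outside $N$. Doing this for two disjoint subintervals of $N$, we find $\beta>0$ such that $\rho f\le(1-2\beta)g$ everywhere. By \eqref{eq:smallline} with $\eta=\beta$, bells of small mass satisfy
$$\int f\log_+\frac ug\le\int f\log_+\frac{(1-\beta)u}{\rho f+\beta g}\le(1-\beta)\|u\| .$$

\paragraph{First statement.}
It is enough to prove it along a subsequence of any given subsequence. Order each family by decreasing mass and complete it with zeros. By Lemma \ref{lem:compact} and a diagonal argument, we may assume that each $u_j^n$ converges to a limit $u_j$, which is a bell or zero. The bells of rank $j>R$ have mass $O(1/R)$. For fixed $\eta$ and large $R$, inequality \eqref{eq:smallline} therefore gives
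$$L_f(\bu^n)\le\int f\log\max(\rho f+\eta g,u_1^n,\ldots,u_R^n)-\sum_{j\le R}\|u_j^n\| .$$
Let $n\to\infty$, using uniform integrability as in Lemma \ref{lem:compact}. Then let $R\to\infty$ and $\eta\to0$. The limit family $\bu$ satisfies $\overline L_f(\bu)\ge\Lambda(f)$, so it achieves equality in \eqref{eq:relax}.

Let $U=\sup_ju_j$ and $D=\{U\le\rho f\}$. The set $N\setminus D$ has positive measure. Otherwise, adding the fit of $f\one_N$ to $\bu$ would increase $\overline L_f$ by at least $\gamma(N)>0$, contradicting \eqref{eq:relax}. For a smooth $h$ with compact support in $N$, and small $t$ of either sign, \eqref{eq:relax} applied to $f_t$ gives
$$\int_Df_t\log(\rho f_t)+\int_{I\setminus D}f_t\log U-\sum_j\|u_j\|\le\Lambda(f_t),$$
with equality at $t=0$. The derivatives at $t=0$ thus agree. By \eqref{eq:envelope}, and since $h$ is arbitrary, $U=g$ almost everywhere on $N\setminus D$. The supremum defining $U$ is attained almost everywhere, because $\sum_ju_j$ is integrable. So some $u_j$ coincides with $g$ on a set of positive measure, hence everywhere. For this $j$, we have $u_j^n\to g$. \qed

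\begin{thebibliography}{99}

\bibitem[Symons(1981)]{symons}
M.~J. Symons. Clustering criteria and multivariate normal mixtures. \emph{Biometrics}, 37:35--43, 1981.

\bibitem[Bryant(1991)]{bryant}
P.~Bryant. Large-sample results for optimization-based clustering methods. \emph{Journal of Classification}, 8:31--44, 1991.

\bibitem[Celeux and Govaert(1992)]{celeux}
G.~Celeux and G.~Govaert. A classification EM algorithm for clustering and two stochastic versions. \emph{Computational Statistics \& Data Analysis}, 14:315--332, 1992.

\bibitem[Biernacki et~al.(2000)]{biernacki2000}
C.~Biernacki, G.~Celeux, and G.~Govaert. Assessing a mixture model for clustering with the integrated completed likelihood. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 22:719--725, 2000.

\bibitem[Biernacki and Govaert(1997)]{biernacki1997}
C.~Biernacki and G.~Govaert. Using the classification likelihood to choose the number of clusters. \emph{Computing Science and Statistics}, 29:451--457, 1997.

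\bibitem[Tabor and Spurek(2014)]{tabor}
J.~Tabor and P.~Spurek. Cross-entropy clustering. \emph{Pattern Recognition}, 47:3046--3059, 2014. arXiv:1210.5594.

\bibitem[Dumont(2022)]{dumont}
T.~Dumont. Adaptive clustering by minimization of the mixing entropy criterion. arXiv:2203.11517, 2022.

\bibitem[Gallegos and Ritter(2013)]{gallegos}
M.~T. Gallegos and G.~Ritter. Strong consistency of $k$-parameters clustering. \emph{Journal of Multivariate Analysis}, 117:14--31, 2013.

\bibitem[Baudry(2015)]{baudry}
J.-P. Baudry. Estimation and model selection for model-based clustering with the conditional classification likelihood. \emph{Electronic Journal of Statistics}, 9:1041--1077, 2015.

\bibitem[Rajkowski(2019)]{rajkowski}
{\L}.~Rajkowski. Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. \emph{Bayesian Analysis}, 14:477--494, 2019.

\bibitem[Coretto and Hennig(2025)]{coretto}
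P.~Coretto and C.~Hennig. Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. \emph{Journal of Multivariate Analysis}, 209:105446, 2025.

\bibitem[Cai et~al.(2021)]{cai}
D.~Cai, T.~Campbell, and T.~Broderick. Finite mixture models do not reliably learn the number of components. \emph{Proceedings of Machine Learning Research}, 139:1158--1169, 2021.

\bibitem[Cuevas et~al.(2000)]{cuevas}
A.~Cuevas, M.~Febrero, and R.~Fraiman. Estimating the number of clusters. \emph{Canadian Journal of Statistics}, 28:367--382, 2000.

\bibitem[Koenker and Mizera(2010)]{koenker}
R.~Koenker and I.~Mizera. Quasi-concave density estimation. \emph{Annals of Statistics}, 38:2998--3027, 2010.

\bibitem[McCullagh(1996)]{mccullagh}
P.~McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Annals of Statistics}, 24:787--808, 1996.

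\bibitem[Leydold(2000)]{leydold}
J.~Leydold. Automatic sampling with the ratio-of-uniforms method. \emph{ACM Transactions on Mathematical Software}, 26:78--98, 2000.

\bibitem[Fradelizi and Gu\'edon(2004)]{fradelizi}
M.~Fradelizi and O.~Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete \& Computational Geometry}, 31:327--335, 2004.

\bibitem[Karlin and Novikoff(1963)]{karlin}
S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13:1251--1279, 1963.

\bibitem[Kent and Tyler(1991)]{kent}
J.~T. Kent and D.~E. Tyler. Redescending $M$-estimates of multivariate location and scatter. \emph{Annals of Statistics}, 19:2102--2119, 1991.

\bibitem[D\"umbgen et~al.(2015)]{dumbgen}
L.~D\"umbgen, M.~Pauly, and T.~Schweizer. $M$-functionals of multivariate scatter. \emph{Statistics Surveys}, 9:32--105, 2015.

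\bibitem[Boucheron et~al.(2005)]{boucheron}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\end{thebibliography}

\end{document}
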